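\documentclass{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newcommand{\ind}[1]{{\mathbf 1}_{\{#1\}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Erl{\mathrm{Erl}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title[Offloading on a ring of data centers]{Resource pooling and its limits on a critically loaded ring of offloading data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $J$ data centers on a ring, with Poisson arrivals and exponential service times. Each has $N$ servers and the critical load $N$. A request that finds its data center full is forwarded, at most once, to each neighbor with probability $p\le 1/2$. For $p=1/2$ and $J=o(N^{1/45})$, we prove that the loss probability is asymptotically that of a single data center with $JN$ servers. This pooling breaks down on long rings. For all $N$, $J$ and $p$, the loss probability is within constant factors of $[N\min(J,(1-2p)^{-1/2},K_N)]^{-1/2}$, where the length $K_N$ is at least of order $N^{1/45}$ and at most of order $N^{0.079}$. A long ring with $p=1/2$ therefore improves on the square-root law by a power of $N$, but only by a small one: its loss probability lies between $N^{-0.54}$ and $N^{-0.51}$ for large $N$. The exact exponent is not determined. The Erlang fixed point predicts at most $N^{-2/3}$, and we show that this approximation is a lower bound on the total loss rate of every Markovian network with one-hop offloading.
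\end{abstract}

\maketitle

\section{Introduction}

Fog computing replaces a central data center by many smaller ones placed close to the users. The price is a loss of statistical multiplexing. By Erlang's formula, a data center with $N$ servers and load $N$ rejects a fraction of about $\sqrt{2/(\pi N)}$ of its requests, so $J$ isolated data centers reject $\sqrt J$ times more than the same servers gathered in one place. It is natural to ask how much of this factor can be recovered by local cooperation.

Fricker, Guillemin, Robert and Thompson~\cite{FGRT} proposed a scheme that needs no exchange of information. The data centers form a ring, and a blocked request may try one neighbor chosen at random. Using the averaging principle of~\cite{Hunt} and the boundary value method of~\cite{FI}, they computed the limiting loss probabilities when at most two adjacent data centers are congested. For three or more, their method leads to a random walk in an orthant of higher dimension whose invariant distribution is unknown, and they left this case open.

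\subsection*{Collaboration along the Whole Ring}
We study the case when all $J$ data centers are critically loaded. Each has $N$ servers and load $N$, and a blocked request goes to each of the two neighbors with probability $p\le1/2$. Let $\beta(N,J,p)$ be the loss probability at equilibrium. Critical load is where cooperation matters on a homogeneous ring. At load $\rho N$, the loss probability tends to $(1-1/\rho)^+$ whatever the value of $p$, and its excess over this limit is largest at $\rho=1$; see Relation~\eqref{worst}.

Our main result, Theorem~\ref{TheoMain}, states that there is a \emph{pooling length} $K_N$ such that, up to absolute constants and for all values of the parameters,
\[
\beta(N,J,p)\asymp \frac{1}{\sqrt{N\min\left(J,\,(1-2p)^{-1/2},\,K_N\right)}}.
\]
The length $K_N$ is at least of order $N^{1/45}$ and at most $N^{\kappa+o(1)}$, where
\[
\kappa=\frac{4\arctan 2-\pi}{12\arctan 2+\pi}=0.0783\ldots
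\]
For $p=1/2$ and $J=o(N^{1/45})$, Theorem~\ref{TheoPool} gives an explicit equivalent: Erlang's formula for the merged system. Each request visits at most two data centers, and yet the whole factor $\sqrt J$ is recovered. On the other hand, no choice of $J$ and $p$ gains more than a factor of order $N^{0.04}$ over isolated data centers.

For networks with mutual overflow, the evaluation of blocking is an old problem, treated mostly by approximations; see the survey~\cite{WC}. Stochastic bounds for two-layer systems are given in~\cite{JL}. Limit theorems are available for a fixed number of nodes, at first order in $N$~\cite{Hunt,FGRT}, and for mean-field rerouting~\cite{MR,CJPB}. For a fixed number of queues, a singular reflection matrix like the one met here appears in the diffusion limit of generalized processor sharing~\cite{RR}. In related load balancing models, graphs of growing degree can match the complete graph~\cite{MBL}, while local rules on a cycle are limited by diffusion~\cite{Ok}. For the ring of~\cite{FGRT}, we know of no earlier upper bound of smaller order than $N^{-1/2}$.

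Our proofs do not compute the invariant distribution. They insert test functions into the equilibrium equations of the finite system, and they borrow three ideas. The exponent $\kappa$ comes from the harmonic function of Varadhan and Williams~\cite{VW} for a wedge, perturbed as in~\cite{AIM}. The estimate of the traffic needed to even out fluctuations is analogous to the analysis of the critical divisible sandpile~\cite{LMPU}. Quadratic forms adapted to the directions of reflection are used in~\cite{IK,Sar} to study collisions of Brownian particles. The main new ingredient is a family of such forms, one for each arc of the ring, whose boundary terms compensate with weights that are polynomial in the length of the arc.

Section~\ref{SecModel} describes the model and its monotonicity properties. Section~\ref{SecLong} compares rings of different sizes and establishes the obstructions to pooling. Section~\ref{SecPool} proves the pooling property and the main theorem. Section~\ref{SecEFP} examines the Erlang fixed point approximation for an arbitrary architecture, and Section~\ref{SecConc} concludes.

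\section{Model description}\label{SecModel}

\subsection{Model}\label{SecGen}
We begin with a general architecture of $J$ data centers. Data center $x$ has $C_x\ge1$ servers with exponential service times of rate $\mu_x>0$, and receives a Poisson flow of requests of rate $\lambda_x>0$. A request that finds $x$ full is forwarded to $y\ne x$ with probability $p_{xy}$, where $\sum_y p_{xy}\le1$. It is lost if it is not forwarded, or if $y$ is also full.

Let $m_x$ be the number of idle servers at $x$ and let $z_x=\ind{m_x=0}$. The vector $m$ is an irreducible Markov process on a finite set. The coordinate $m_x$ increases by one at rate $\mu_x(C_x-m_x)$ and decreases by one at rate $(1-z_x)\Lambda_x$, where
\[
\Lambda_x=\lambda_x+\sum_y\lambda_yp_{yx}z_y .
\]
All expectations are taken at equilibrium.

Erlang's loss probability for load $a$ and $n$ servers is denoted by $\Erl(a,n)$. It is nondecreasing in $a$, decreasing in $n$, and satisfies
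\begin{equation}\label{erl}
\Erl(a,0)=1,\qquad \frac1{\Erl(a,n)}=1+\frac{n}{a\,\Erl(a,n-1)}.
\end{equation}
If $(n-a)/\sqrt a$ has a finite limit as $a\to\infty$, then $\sqrt a\,\Erl(a,n)$ has a finite positive limit, equal to $\sqrt{2/\pi}$ when $n=a$; see~\cite{Jag}.

\subsection{Monotonicity properties}
States are ordered coordinatewise.

\begin{lemma}\label{LemMono}\
\begin{enumerate}[(i)]
\item If some of the $\lambda_x$ or $p_{xy}$ are decreased, the equilibrium vector $m$ increases stochastically.
\item Two nondecreasing functions of $m$ have nonnegative covariance.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m'$ be the process with the smaller parameters. If $m\le m'$ and $m_x=m'_x$, the upward rates at $x$ are equal and the downward rate of $m_x$ is at least that of $m'_x$. There is therefore a coupling that preserves the order, which gives (i). With equal parameters, it shows that the process is stochastically monotone.

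By Harris' theorem~\cite{Harris}, a monotone Markov process on a finite partially ordered set that jumps only between comparable states preserves property (ii). A Dirac mass has this property, hence so does the equilibrium.
\end{proof}

\subsection{The critically loaded ring}
Until Section~\ref{SecEFP}, the data centers are indexed by $\Z/J\Z$ with $J\ge3$, and
\[
\lambda_x=N,\qquad \mu_x=1,\qquad p_{x,x\pm1}=p\le 1/2,\qquad C_x=N+\sigma_x,
\]
where $N\ge1$ is an integer and the other $p_{xy}$ vanish. The ring is \emph{homogeneous} if $\sigma=0$. Put
\[
(A_pz)_x=z_x-p(z_{x-1}+z_{x+1}),\qquad A=A_{1/2},\qquad b_x=\tfrac12 z_x(z_{x-1}+z_{x+1}),
\]
so that $A_p=(1-2p)\mathrm{Id}+2pA$. Let $\Omega$ be the generator divided by $N$. Under $\Omega$, the coordinate $m_x$ increases at rate $1+(\sigma_x-m_x)/N$ and decreases at rate $d_x=1-(A_pz)_x-2pb_x\in[0,2]$. Hence
\begin{equation}\label{drift}
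\Omega m=\frac{\sigma-m}{N}+A_pz+2pb .
\end{equation}
We use repeatedly that $\E(\Omega F)=0$ for every function $F$.

Given the state, a request arriving at $x$ is lost with probability $(1-2p)z_x+2pb_x$. Let $\beta$ be the overall fraction of lost requests. For the homogeneous ring we also write $\beta(N,J,p)$, and we put $\ell=\P(m_0=0)$. In this case Relation~\eqref{drift} gives
\begin{equation}\label{balance}
\E(m_0)=N\beta .
\end{equation}
For $p=1/2$ one has $\beta=\P(m_0=m_1=0)$, so $2N\beta=\E(m_0+m_1)\ge1-\beta$. With Lemma~\ref{LemMono}, this yields
\begin{equation}\label{rough}
\beta(N,J,p)\ge\beta(N,J,1/2)\ge\frac1{3N}.
\end{equation}

If the arrival rate of the homogeneous ring is changed to $\rho N$, its loss probability $\beta_\rho$ satisfies $\rho N(1-\beta_\rho)=N-\E(m_0)$. By Lemma~\ref{LemMono}, $\beta_\rho$ is nondecreasing in $\rho$ and $\E(m_0)$ is nonincreasing. Consequently
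\begin{equation}\label{worst}
0\le \beta_\rho-(1-1/\rho)^+\le\beta(N,J,p)\qquad\text{for all }\rho>0.
\end{equation}

The notation $u\lesssim v$ means that $u$ is at most a constant times $v$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Constants never depend on $N$, $J$ or $p$.

\section{Characteristics of long rings}\label{SecLong}
In this section the ring is homogeneous.

\subsection{Comparison with a segment}

\begin{proposition}\label{PropSeg}
If $k$ is an integer with $1\le k\le\min(J,J')$ and $(1-2p)k^2\le1$, then
\[
\beta(N,J,p)\le\beta(N,J',1/2)+\sqrt{\frac{8}{kN}}.
\]
\end{proposition}

\begin{proof}
Write $\beta$ and $\beta'$ for the two loss probabilities. In this proof, $m$ is the state of a segment $\{1,\dots,k\}$ of data centers with forwarding probability $p$ between neighbors. Relation~\eqref{drift} holds for it with $z_0=z_{k+1}=0$, and $A_p$ becomes a $k\times k$ matrix. Its inverse $G$ is positive definite and has nonnegative entries. The segment is obtained from either ring by decreasing forwarding probabilities. With $\bar m=\E(m)$, Lemma~\ref{LemMono} therefore gives
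\[
\bar m_x\ge N\beta,\qquad \E(b_x)\le\beta',\qquad 1\le x\le k.
\]

Apply the equilibrium equation to $(m-\bar m)^TG(m-\bar m)$. The mean upward and downward rates of a coordinate are equal and at most $1$, so
\[
0\le \E\left[(m-\bar m)^TG\left(-\frac mN+A_pz+2pb\right)\right]+\operatorname{tr}G .
\]
The term in $m/N$ is nonpositive. So is the term in $b$, by Lemma~\ref{LemMono}(ii), because $b$ is nonincreasing in $m$. Since $m_xz_x=0$, the term in $z$ equals $-\sum_x\bar m_x\E(z_x)$. Hence $\sum_x\E(z_x)\le\operatorname{tr}G/(N\beta)$.

Next, multiply~\eqref{drift} by $\mathbf 1^TG$ and take expectations. This gives
\[
\beta\,\mathbf 1^TG\mathbf 1\le\sum_x\E(z_x)+\beta'\,\mathbf 1^TG\mathbf 1,
\qquad\text{so}\qquad
\beta(\beta-\beta')\le\frac{\operatorname{tr}G}{N\,\mathbf 1^TG\mathbf 1}.
\]
For $x\le y$ one has $A^{-1}(x,y)=2x(k+1-y)/(k+1)$. Thus $\operatorname{tr}A^{-1}=k(k+2)/3$ and $\mathbf 1^TA^{-1}\mathbf 1=k(k+1)(k+2)/6$. The eigenvalues $1-\cos(j\pi/(k+1))$ of $A$ lie in $[k^{-2},2]$, so $A/2\le A_p\le2A$ as quadratic forms. It follows that $\operatorname{tr}G/\mathbf 1^TG\mathbf 1\le8/k$, which proves the claim.
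\end{proof}

Taking $p=1/2$ and $k=\min(J,J')$ shows that $\beta(N,J,1/2)$ is a Cauchy sequence in $J$. Its limit $\beta_\infty(N)$ is positive by~\eqref{rough}, and
\begin{equation}\label{cauchy}
\left|\beta(N,J,1/2)-\beta_\infty(N)\right|\le\sqrt{\frac8{JN}}.
\end{equation}
We define the pooling length by
\begin{equation}\label{defK}
K_N=\frac{1}{N\beta_\infty(N)^2}.
\end{equation}

\subsection{Transport of fluctuations}
Only a full data center forwards requests. The next inequality shows that a small loss probability requires the data centers to be full often.

\begin{proposition}\label{PropFluct}
For every integer $k\ge1$ with $2k+1\le J$,
\[
\frac1{20N\beta}\le\frac\ell k+k\beta .
\]
\end{proposition}

\begin{proof}
Let $\varphi_x=(1-|x|/k)^+$, where $|x|$ is the distance to $0$ on the ring, and let $Y=\sum_x\varphi_xm_x$. One has $\sum\varphi_x=k$ and $\sum\varphi_x^2\ge2k/3$. Moreover $A\varphi$ equals $1/k$ at $0$ and is nonpositive elsewhere. By~\eqref{drift},
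\[
\Omega Y\le-\frac YN+W,\qquad\text{where}\quad W=\frac{z_0}k+\sum_x\varphi_x\big((1-2p)z_x+2pb_x\big).
\]
Put $L=3\E(Y)=3kN\beta$, which is at least $1$ by~\eqref{rough}, and $\psi(y)=-Le^{-y/L}$. We use the concavity of $\psi$ for downward jumps and the bound $1-e^{-t}\le t-t^2/3$ on $[0,1]$ for upward jumps:
\[
\Omega\psi(Y)\le e^{-Y/L}\left(\Omega Y-\frac1{3L}\sum_x\varphi_x^2\Big(1-\frac{m_x}N\Big)\right)\le W-\frac{2k}{9L}e^{-Y/L}.
\]
The last step uses $\sum\varphi_x^2m_x\le Y$. Now $\E(W)=\ell/k+k\beta$, and $\E(e^{-Y/L})\ge e^{-1/3}$ by Jensen's inequality. The result follows since $2e^{-1/3}/27>1/20$.
\end{proof}

\subsection{A random walk in the quarter plane}
Data centers that are often full are, in turn, often full together. To quantify this we use the random walk of~\cite{FGRT} at its critical point. Put
\[
\alpha_*=\frac4\pi\arctan\frac12=0.5903\ldots
\]

\begin{proposition}\label{PropWedge}
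Let $p=1/2$ and $0<\alpha<\alpha_*$. Then $\ell\lesssim\beta^{1/(2-\alpha)}$, with a constant depending only on $\alpha$.
\end{proposition}

\begin{proof}
In polar coordinates on the quarter plane, let $h=r^\alpha\cos(\omega(\theta-\pi/4))$. For $\omega=\alpha$, one has $\partial_1h=\alpha r^{\alpha-1}\cos(\theta-\alpha(\theta-\pi/4))>0$ for all $\theta\in[0,\pi/2]$, and $\partial_2h>0$ by symmetry. Since $\tan(\alpha\pi/4)<1/2$, we can fix $\omega\in(\alpha,1)$ so close to $\alpha$ that $h$ is still increasing in both coordinates and $\omega\tan(\omega\pi/4)<\alpha/2$. Then $\Delta h=(\alpha^2-\omega^2)h/r^2<0$ and, on the axis $\theta=0$,
\[
\partial_2h-\tfrac12\partial_1h=r^{\alpha-1}\left(\omega\sin\frac{\omega\pi}4-\frac\alpha2\cos\frac{\omega\pi}4\right)<0 .
\]

Let $\Omega_2$ be the generator of the following walk on $\N^2$. Each coordinate increases at rate $1$. A positive coordinate decreases at rate $1$, or at rate $3/2$ if the other one is zero. By Taylor's formula, $\Omega_2h=\Delta h+O(r^{\alpha-3})$ in the interior and $\Omega_2h=\partial_2h-\partial_1h/2+O(r^{\alpha-2})$ on the axis $\theta=0$. The other axis is symmetric.

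On the ring, the pair $(m_0,m_1)$ has smaller upward rates and larger downward rates than this walk. As $h$ is increasing, there are positive constants $c$, $c'$ and $n_0$ such that
\[
\Omega h(m_0,m_1)\le\Omega_2h(m_0,m_1)\le c'\ind{m_0+m_1\le n_0}-c\,z_1(1+m_0)^{\alpha-1}.
\]
The sum $m_0+m_1$ increases at rate at most $2$ and, when positive, decreases at rate at least $1$. Thus $\P(m_0+m_1=n)\le2^n\beta$, and we obtain
\begin{equation}\label{axis}
\E\left(z_1(1+m_0)^{\alpha-1}\right)\lesssim\beta .
\end{equation}

By reflection symmetry, the balance of $m_0$ between levels $n$ and $n+1$ reads
\[
(1-n/N)\,\P(m_0=n)=\P(m_0=n+1)+\E\left(z_1\ind{m_0=n+1}\right).
\]
Summing over $n<j$ and using~\eqref{balance} gives $\ell\le\P(m_0=j)+\E(z_1\ind{m_0\le j})+\beta$. Averaging over $0\le j<L$ and using~\eqref{axis} gives $\ell\lesssim1/L+\beta L^{1-\alpha}$. Take $L=\lceil\beta^{-1/(2-\alpha)}\rceil$.
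\end{proof}

\section{Resource pooling}\label{SecPool}

\subsection{Problem formulation}
Until the end of the proof of Theorem~\ref{TheoPool}, we take $p=1/2$ and allow unequal capacities. Put
\[
V=JN,\qquad S=\sum_x\sigma_x,\qquad M=\sum_xm_x,\qquad Z=\sum_xz_x,\qquad B=\sum_xb_x=\sum_xz_xz_{x+1}.
\]
Then $\beta=\E(B)/J$. The total number $M$ of idle servers increases at rate $(V+S-M)/N$ and decreases at rate $J-B$.

For $0\le j\le V+S$, let $T(j)=1/\Erl(V,V+S-j)$. This function is decreasing, and~\eqref{erl} becomes
\begin{equation}\label{recT}
T(j)=1+\frac{V+S-j}{V}\,T(j+1),\qquad T(V+S)=1.
\end{equation}
Multiply the balance equation of $M$ between levels $j$ and $j+1$ by $T(j+1)/J$ and sum over $j$. Since $B=J$ when $M=0$, we get $\E(T(M)-1)=\E((1-B/J)T(M))$, that is,
\begin{equation}\label{fund}
\E\big(B\,T(M)\big)=J .
\end{equation}
In particular, for all values of the parameters,
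\begin{equation}\label{lowErl}
\beta\ge\Erl(V,V+S).
\end{equation}

For the converse, fix $H\ge0$ and assume that
\begin{equation}\label{window}
|\sigma_x|\le H\sqrt{N/J}\qquad\text{for all }x .
\end{equation}
Implicit constants may now depend on $H$, and $N$ is assumed large in terms of $H$. Then $C_x\le2N$, $\sum|\sigma_x|\le H\sqrt V$ and $T(0)\asymp\sqrt V$. By~\eqref{recT}, $T(j)-T(j+1)\le1+|S|T(0)/V\lesssim1$. Relation~\eqref{fund} thus gives
\begin{equation}\label{reduce}
0\le\beta\,T(0)-1\lesssim X,\qquad\text{where}\quad X=\E(BM)/J .
\end{equation}
We have to show that $X$ is small, which means that losses occur only when few servers are idle in the whole ring. Two moment bounds will be needed.

\begin{lemma}\label{LemMom}
Under~\eqref{window}, $\E(M^2)\lesssim V(1+X)$ and $\E(MZ)\lesssim J^3(1+X)$.
\end{lemma}

\begin{proof}
One has $\frac12\Omega(M(M-1))=J+M(S-M)/N+(M-1)B$. Hence $\E(M^2)\le V(1+X)+|S|\E(M)$, and the first bound follows.

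Let $D$ be the symmetric circulant matrix with entries $D(x,x+j)=j(J-j)/J$ for $0\le j<J$. Its entries lie in $[0,J/4]$, its diagonal vanishes, and $DA=J^{-1}\mathbf 1\mathbf 1^T-\mathrm{Id}$. Since $m^Tz=0$,
\[
\tfrac12\Omega(m^TDm)=\frac{m^TD(\sigma-m)}N+\frac{MZ}J+m^TDb .
\]
The last term is nonnegative, so $\E(MZ)\le J^2\,\E\big(M(M+H\sqrt V)\big)/(4N)$. This gives the second bound.
\end{proof}

\subsection{Problem resolution}
We construct an increasing function of the state whose drift is, up to controlled errors, at least a constant times $B$.

Let $I$ be an arc of $k$ consecutive data centers, with $2\le k\le J-1$. Number them $1,\dots,k$, and let $0$ and $k+1$ be the outer neighbors, which are the same data center if $k=J-1$. Distances $|x-y|$ below refer to these labels. Define
\[
\Gamma(x,y)=1-\frac{|x-y|}{2k-1},\qquad u_x=\sum_{y=1}^k\Gamma(x,y)m_y\quad(0\le x\le k+1),
\]
\[
M_I=\sum_{x=1}^km_x,\qquad Q=Q_I=\sum_{x=1}^km_xu_x .
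\]

\begin{lemma}\label{LemKernel}\
\begin{enumerate}[(i)]
\item $M_I/3\le u_x\le M_I$, \ $|u_{x+1}-u_x|\le M_I/(2k-1)$, \ and $\frac34M_I^2\le Q\le M_I^2$.
\item If $x\in I$ and $m_x=0$, then $u_{x-1}+u_{x+1}=2u_x$.
\item $u_x^2\le Q$ for $x\in I$, and $\sum_{x\in I}u_x^2\le0.85\,kQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $u$ follow from $|x-y|\le k$. Those on $Q$ follow from
\[
\sum_{x,y\in I}|x-y|m_xm_y=2\sum_{j=1}^{k-1}\Big(\sum_{x\le j}m_x\Big)\Big(\sum_{y>j}m_y\Big)\le\frac{k-1}2M_I^2 .
\]
For (ii), note that $2u_x-u_{x-1}-u_{x+1}=2m_x/(2k-1)$.

On $I\times I$, the matrix $(2k-1)\Gamma$ is the Gram matrix of the indicator functions of the intervals $[x,x+2k-1)$. So $\Gamma$ is positive semidefinite with unit diagonal, and the Cauchy--Schwarz inequality gives $u_x^2\le Q$. Also, $\sum_Iu_x^2$ is at most $Q$ times the largest eigenvalue of $\Gamma$. The square of this eigenvalue is at most
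\[
\sum_{x,y\in I}\Gamma(x,y)^2=k^2\left(1-\frac{(k^2-1)(7k-4)}{6k(2k-1)^2}\right)\le\frac{13}{18}k^2<(0.85\,k)^2 .
\]
The middle inequality is equivalent to $(k-2)(k^2+10k-6)\ge0$.
\end{proof}

By (ii), forwarding by interior data centers has no first-order effect on $Q$. More precisely, summation by parts gives
\begin{equation}\label{parts}
2\sum_{x\in I}u_x(Az)_x=U_I^+-U_I^-,
\end{equation}
where
\[
U_I^+=z_1u_0+z_ku_{k+1},\qquad U_I^-=z_0u_1+z_{k+1}u_k .
\]
The gain $U_I^+$ comes from full endpoints of the arc, and the loss $U_I^-$ from full outer neighbors.

\begin{lemma}\label{LemArc}
Let $\eta=1/30$ and $f(q)=(q+R)^{3/7}$, where $R$ is a sufficiently large absolute constant. Under~\eqref{window}, there is a constant $c_H$ such that
\[
\Omega f(Q)\ge f'(Q)\left[\frac k{200}+\Big(1-\frac\eta k\Big)U_I^+-\Big(1+\frac\eta k\Big)U_I^-\right]-\frac{2f(Q)}N-c_H\,kV^{-4/7}.
\]
\end{lemma}

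\begin{proof}
A jump $\pm1$ of $m_x$, $x\in I$, changes $Q$ by $\pm2u_x+1$, which is at most $3\sqrt{Q+R}$ in absolute value. By Taylor's formula, it changes $f(Q)$ by
\[
f'(Q)\left(\pm2u_x+g_x+O(R^{-1/2})\right),\qquad\text{where}\quad g_x=1-\frac87\,\frac{u_x^2}{Q+R}\in\left[-\frac17,1\right].
\]
All jump rates are at most $2$. Using $d_x=1-(Az)_x-b_x$ and~\eqref{parts}, we obtain
\begin{equation}\label{expand}
\frac{\Omega f(Q)}{f'(Q)}=U_I^+-U_I^-+\Theta+\sum_{x\in I}\frac{\sigma_x-m_x}N(2u_x+g_x)+O(kR^{-1/2}),
\end{equation}
with
\[
\Theta=\sum_{x\in I}\big(2u_xb_x+(1+d_x)g_x\big)=2\sum_{x\in I}g_x+\sum_{x\in I}b_x(2u_x-g_x)-\sum_{x\in I}g_x(Az)_x .
\]
We claim that, for $R$ large,
\begin{equation}\label{claim}
\Theta\ge\frac k{35}-\frac k{100}-\frac\eta k\,(U_I^++U_I^-).
\end{equation}

If $Q\le R$, then $g_x\ge3/7$ for all $x\in I$, and the first expression of $\Theta$ gives $\Theta\ge3k/7$.

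Suppose that $Q>R$, so that $u_x\ge\sqrt R/3$ for $0\le x\le k+1$. In the second expression of $\Theta$, the first term is at least $2k(1-\frac87\cdot0.85)=2k/35$, and the second is nonnegative. Summation by parts in the third gives
\[
\sum_{x\in I}g_x(Az)_x\le\sum_{x=2}^{k-1}z_x(Ag)_x+2(z_0+z_1+z_k+z_{k+1}).
\]
If $1<x<k$ and $z_x=1$, then Lemma~\ref{LemKernel} shows that
\[
(Ag)_x=\frac87\,\frac{(u_{x+1}-u_x)^2}{Q+R}\le\frac{32}{21(2k-1)^2}.
\]
The interior sum is empty for $k=2$. For $k\ge3$ it is at most $4/63\le k/35$, because $(2k-1)^2\ge24(k-2)$. Finally, if $\sqrt R/3\ge400/\eta$, the inequality of arithmetic and geometric means gives $2\le k/400+\eta u_x/k$ for every $x$. Therefore
\[
2(z_0+z_1+z_k+z_{k+1})\le\frac k{100}+\frac\eta k(U_I^++U_I^-),
\]
and~\eqref{claim} is proved.

For $R$ large, the term $k/35-k/100$ still exceeds $k/100$ after the error $O(kR^{-1/2})$ is subtracted. It remains to bound the sum in~\eqref{expand}. Since $M_I\le Q$, one has $\sum_Im_x(2u_x+g_x)\le3Q$, and $3Qf'(Q)\le2f(Q)$. By~\eqref{window}, the part involving $\sigma$ is at least $-3Hk\sqrt{(Q+R)/V}$. Either this quantity is at least $-k/200$, or $V\lesssim Q+R$. In the second case $f'(Q)\sqrt{(Q+R)/V}\lesssim V^{-4/7}$. The lemma follows.
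\end{proof}

We now sum over all arcs. A negative boundary term occurs only when an outer neighbor is full, and the arc can then be extended to this neighbor without adding any idle server. Define
\[
F=\sum_{k=2}^{J-1}w_k\sum_{|I|=k}f(Q_I),\qquad w_k=(2k-1)^{9/7}.
\]
The function $F$ is nondecreasing in $m$, and $F\lesssim J^{23/7}M^{6/7}$ when $M\ge1$.

\begin{lemma}\label{LemSum}
Under~\eqref{window}, there are constants $c,c'>0$ such that, when $M\ge1$,
\[
\Omega F\ge cB-c'\left(J^{9/7}M^{-1/7}Z+\frac{J^{23/7}M^{6/7}}N+J^{30/7}V^{-4/7}\right).
\]
\end{lemma}

\begin{proof}
Let $I=\{1,\dots,k\}$ with $k\le J-2$, and suppose that $z_{k+1}=1$. Mark with a tilde the quantities attached to the arc $\tilde I=\{1,\dots,k+1\}$. The kernel was chosen so that
\[
(2k+1)\,\tilde u_{k+2}=\sum_{y=1}^k(k-1+y)m_y=(2k-1)\,u_k .
\]
Put $t=\log\frac{2k+1}{2k-1}\ge1/k$. Then $\tilde u_{k+2}=e^{-t}u_k$ and $w_{k+1}=e^{9t/7}w_k$. Moreover
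\[
\tilde Q-Q=\frac{2(M_I^2-Q)}{2k+1}\le\frac{tQ}3,
\qquad\text{so}\qquad f'(\tilde Q)\ge e^{-4t/21}f'(Q).
\]
Since $9/7-1-4/21=2/21$ and $(1+\frac2{21k})(1-\frac\eta k)\ge1+\frac\eta k$, we get
\[
w_{k+1}f'(\tilde Q)\Big(1-\frac\eta{k+1}\Big)\tilde u_{k+2}\ge w_kf'(Q)\Big(1+\frac\eta k\Big)u_k .
\]
Thus, when the bounds of Lemma~\ref{LemArc} are summed, the right-hand term of $U_I^-$ is compensated by the right-hand term of $U_{\tilde I}^+$. The same holds on the left, and each positive term is used at most once.

The only negative boundary terms that remain are those of the $J$ arcs of length $J-1$. Such a term vanishes unless the omitted data center is full. In that case $M_I=M$ and $f'(Q_I)U_I^-\lesssim M^{-1/7}$. This gives the first error term. The other two are the sums of the last two terms of Lemma~\ref{LemArc}. Among the terms $w_kf'(Q_I)k/200$, we keep those with $k=2$ and $Q_I=0$. Their sum is a positive constant times $B$.
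\end{proof}

\begin{theorem}\label{TheoPool}
For every $H\ge0$ there are constants $c_1,c_2>0$ with the following property. If $p=1/2$, $J^{45}\le c_1N$ and $|C_x-N|\le H\sqrt{N/J}$ for all $x$, then the overall loss probability of the ring satisfies
\[
1\le\frac{\beta}{\Erl\left(JN,\sum_xC_x\right)}\le1+c_2\left(\frac{J^{45}}N\right)^{1/16}.
\]
In particular, $\beta(N,J,1/2)\sim\sqrt{2/(\pi JN)}$ as $N\to\infty$ with $J=o(N^{1/45})$.
\end{theorem}

\begin{proof}
Let $\chi=M^{8/7}$. The functions $\chi$ and $F$ are nondecreasing and all jumps are between comparable states, so their increments have the same sign. Hence $\Omega(\chi F)\ge\chi\,\Omega F+F\,\Omega\chi$. By convexity,
\[
\Omega\chi\ge\tfrac87M^{1/7}\,\Omega M\ge-\tfrac87M^{1/7}\,\frac{M+|S|}N .
\]
Taking expectations and using Lemma~\ref{LemSum}, we obtain
\[
\E(BM^{8/7})\lesssim J^{9/7}\,\E(MZ)+\frac{J^{23/7}}N\,\E\big(M^2+|S|M\big)+J^{30/7}\,\E\big((M^2/V)^{4/7}\big).
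\]
By Lemma~\ref{LemMom}, each term on the right is $\lesssim J^{30/7}(1+X)$. Relation~\eqref{reduce} gives $\beta\lesssim V^{-1/2}(1+X)$. By H\"older's inequality,
\[
X\le\beta^{1/8}\left(\frac{\E(BM^{8/7})}J\right)^{7/8}\lesssim V^{-1/16}J^{23/8}(1+X)=\left(\frac{J^{45}}N\right)^{1/16}(1+X).
\]
If $c_1$ is small enough, then $N$ is as large as was assumed above, and the term in $X$ on the right can be absorbed on the left. Hence $X\lesssim(J^{45}/N)^{1/16}$, and~\eqref{reduce} completes the proof.
\end{proof}

Combining this result with those of Section~\ref{SecLong} gives the order of the loss probability for all sizes of the ring and all forwarding probabilities.

\begin{theorem}\label{TheoMain}
For the homogeneous critically loaded ring, uniformly in $N\ge1$, $J\ge3$ and $p\in[0,1/2]$,
\[
\beta(N,J,p)\asymp\frac1{\sqrt{N\min\left(J,\,(1-2p)^{-1/2},\,K_N\right)}},
\]
where $K_N$ is defined by~\eqref{defK} and $0^{-1/2}=\infty$. For every $\varepsilon>0$,
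\[
N^{1/45}\lesssim K_N\lesssim N^{\kappa+\varepsilon},\qquad \kappa=\frac{1-\alpha_*}{7-3\alpha_*}=\frac{4\arctan 2-\pi}{12\arctan 2+\pi},
\]
where the constant in the upper bound depends on $\varepsilon$. In particular, for $N$ large and $J\ge N^{1/45}$,
\[
N^{-0.54}\le\beta(N,J,1/2)\le N^{-0.51}.
\]
\end{theorem}

\begin{proof}
Put $k_*=\min(J,(1-2p)^{-1/2})\ge1$. The first assertion is equivalent to $\beta\asymp\beta_\infty(N)+(k_*N)^{-1/2}$. The upper bound is Proposition~\ref{PropSeg} with $k=\lfloor k_*\rfloor$ and $J'\to\infty$.

For the lower bound, \eqref{rough} and~\eqref{lowErl} give $(JN)^{-1/2}\lesssim\beta$. With~\eqref{rough} and~\eqref{cauchy}, this implies $\beta_\infty(N)\lesssim\beta$. If $p<1/2$, let $k=\lceil(1-2p)^{-1/2}\rceil$. It remains to show that $(kN)^{-1/2}\lesssim\beta$, which is already known if $J\le2k$. Otherwise, use $\ell\le\beta/(1-2p)\le k^2\beta$ in Proposition~\ref{PropFluct} to get $\beta^2\ge1/(40kN)$.

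To bound $K_N$ from below, we may assume that $N$ is large. Apply Theorem~\ref{TheoPool} with $H=0$ and $J=\lfloor(c_1N)^{1/45}\rfloor$. With~\eqref{cauchy}, it gives $\beta_\infty(N)\lesssim(JN)^{-1/2}$, that is, $N^{1/45}\lesssim K_N$.

To bound $K_N$ from above, take $p=1/2$ and $J\ge8N$. Since $1\le\ell/\beta\le3N$, the integer $k=\lceil\sqrt{\ell/\beta}\,\rceil$ satisfies $2k+1\le J$. Proposition~\ref{PropFluct} gives $1/(20N\beta)\le3\sqrt{\ell\beta}$. By Proposition~\ref{PropWedge}, for $0<\alpha<\alpha_*$,
\[
N^{-2}\lesssim\ell\beta^3\lesssim\beta^{(7-3\alpha)/(2-\alpha)} .
\]
Letting $J\to\infty$ yields $K_N\lesssim N^{(1-\alpha)/(7-3\alpha)}$, and $\alpha$ can be taken arbitrarily close to $\alpha_*$.

The last assertion follows from $(1+1/45)/2>0.51$ and $(1+\kappa)/2<0.54$.
\end{proof}

\section{General architectures: The Erlang fixed point}\label{SecEFP}

In practice, overflow networks are often evaluated by treating the data centers as independent and the forwarded flows as Poisson; see~\cite{Kelly,WC}. For the general model of Section~\ref{SecGen}, this leads to the equations
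\begin{equation}\label{efp}
q_x=\Erl(\hat a_x/\mu_x,C_x),\qquad\hat a_x=\lambda_x+\sum_y\lambda_yp_{yx}q_y .
\end{equation}

On the homogeneous ring with $p=1/2$, a symmetric solution satisfies $q=\Erl(N(1+q),N)$, and the predicted loss probability is $q^2$. The mean number of idle servers of this Erlang system is $N-N(1+q)(1-q)=Nq^2$. It is at most $1/q$, by comparison with a geometric distribution of ratio $1/(1+q)$. Hence $q^2\le N^{-2/3}$. By Theorem~\ref{TheoMain}, the true loss probability exceeds the prediction by a factor at least of order $N^{1/8}$, however large $J$ is.

Underestimation by~\eqref{efp} has been observed numerically in overflow networks~\cite{WZRZ}. For one-hop offloading, the error in the total loss always has this sign.

\begin{theorem}\label{TheoEFP}
For every network of Section~\ref{SecGen} and every solution $q\in[0,1]^J$ of~\eqref{efp}, the total rate of lost requests at equilibrium is at least
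\[
\sum_x\lambda_xq_x\Big(1-\sum_yp_{xy}(1-q_y)\Big).
\]
\end{theorem}

\begin{proof}
Let $\ell_x=\E(z_x)$ and $a_x=\E(\Lambda_x)$. Let $n_x=C_x-m_x$ be the number of busy servers at $x$, and let $t_x=\mu_x\E(n_x)=\E((1-z_x)\Lambda_x)$ be its throughput. Put $\theta_x(a)=a(1-\Erl(a/\mu_x,C_x))$. This is the throughput of an Erlang system, so it is nondecreasing in $a$. It is $1$-Lipschitz because $a-\theta_x(a)$ is also nondecreasing. The claim is equivalent to $\sum_xt_x\le\sum_x\theta_x(\hat a_x)$.

We first show that
\begin{equation}\label{two}
t_x\le a_x(1-\ell_x)\qquad\text{and}\qquad t_x\le\theta_x(a_x).
\end{equation}
The first inequality is Lemma~\ref{LemMono}(ii), since $\Lambda_x$ is nonincreasing in $m$. For the second, let
\[
\gamma(n)=1-\frac{\Erl(a_x/\mu_x,C_x)}{\Erl(a_x/\mu_x,n)},\qquad0\le n\le C_x,
\]
and $\gamma(-1)=0$. By~\eqref{erl}, $\mu_xn\gamma(n-1)-a_x\gamma(n)=\mu_xn-\theta_x(a_x)$. Since $\gamma(C_x)=0$, the balance equations of $n_x$ between consecutive levels give $\E(\mu_xn_x\gamma(n_x-1))=\E(\Lambda_x\gamma(n_x))$. Therefore
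\[
t_x-\theta_x(a_x)=\operatorname{Cov}\big(\Lambda_x,\gamma(n_x)\big).
\]
This covariance is nonpositive because $\gamma(n_x)$ is nondecreasing in $m$.

If $\ell_x>q_x$, use the first inequality of~\eqref{two} together with
\[
a_x(1-\ell_x)=\theta_x(\hat a_x)-\hat a_x(\ell_x-q_x)+(a_x-\hat a_x)(1-\ell_x).
\]
If $\ell_x\le q_x$, use the second. In both cases,
\[
t_x\le\theta_x(\hat a_x)+(a_x-\hat a_x)^+-\lambda_x(\ell_x-q_x)^+ .
\]
Finally, $a_x-\hat a_x=\sum_y\lambda_yp_{yx}(\ell_y-q_y)$, so $\sum_x(a_x-\hat a_x)^+\le\sum_y\lambda_y(\ell_y-q_y)^+$. Summing over $x$ proves the theorem.
\end{proof}

\section{Conclusion}\label{SecConc}

We have estimated the gain of one-hop offloading on a ring in which every data center is critically loaded. With systematic forwarding, a ring of $o(N^{1/45})$ data centers is asymptotically as efficient as one central data center. Enlarging the ring beyond the pooling length $K_N$ gains at most a constant factor, and so does making $1-2p$ smaller than $K_N^{-2}$. Since $K_N$ grows very slowly, the Erlang fixed point substantially overstates the benefit of this architecture for large $N$.

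We have not shown that $\log K_N/\log N$ converges, only that its limit points lie in $[1/45,\kappa]$. The constant $1/45$ has not been optimized, and we do not know whether $\kappa$ is sharp.

\end{document}
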